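# A short rounding proof of an exact relaxation theorem for storage devices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a price-taking storage device that cannot pump and generate at the same time. Baldick, Chen, and Huang proved that a linear relaxation of its profit maximization problem has an optimizer that is feasible for the mixed-integer problem. Their main hypotheses are that prices are positive, that full pumping and full generation move the state-of-charge by the same step, and that both state-of-charge limits are a whole number of steps from the initial state. We give a short proof of the whole theorem, allowing zero prices as well. The relaxed state-of-charge trajectory is shifted by a constant and rounded down. Every shift gives a feasible schedule, and on average no profit is lost. The proof uses no optimality conditions, extreme points, total unimodularity, or partition of the time horizon.

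*Key words:* Pumped storage hydroelectricity, exact relaxation, randomized rounding

## 1. Introduction

A storage device, such as a pumped storage hydroelectric (PSH) unit, buys electricity to raise its state-of-charge (SOC) and sells electricity by lowering it. In each time interval it pumps, generates, or is idle, and each active mode may have a non-zero minimum level. Scheduling the device is therefore a mixed-integer problem, and it is useful to know when a linear relaxation solves it.

Baldick, Chen, and Huang [2, Theorem 1] give such a result.¹ Suppose that prices are positive, that an interval of full pumping and an interval of full generation change the SOC by the same step, and that the SOC limits are whole numbers of steps from the initial SOC. Under mild further conditions, they show that both integrality and the minimum operating levels can be dropped without changing the optimal profit.

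Their proof first uses Lagrange multipliers to exclude simultaneous pumping and generation. It then cuts the horizon into "epochs" at the times when an SOC limit is reached, and uses the multipliers again to relate the prices of the partly loaded intervals in each epoch. These intervals are adjusted one at a time, with a separate argument for the last epoch.

This paper contributes a proof that replaces these steps by a single average. It rests on the following identity, where $\theta$ is uniform on $[0,1)$ and $\mathbb{E}$ denotes the mean:

$$\mathbb{E}\lfloor y+\theta\rfloor=y,\quad \forall y\in\mathbb{R}. \tag{1}$$

The identity holds because $\lfloor y+\theta\rfloor$ equals $\lfloor y\rfloor+1$ with probability $y-\lfloor y\rfloor$ and equals $\lfloor y\rfloor$ otherwise. No result from [2] or from the other references is used. The hypotheses are slightly weaker than those of [2], and under them the proof also yields an explicit rule: rounding down the SOC of *any* relaxed optimizer gives an optimal schedule.

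Section 2 reviews related work and Section 3 sets out the model. Section 4 gives the proof and compares it with the alternatives. Section 5 contains small examples, and Section 6 concludes.

## 2. Literature survey

We first describe the storage results closest to the theorem, and then the origins of the rounding technique.

### 2.1. Storage models

It is well known that simultaneous charging and discharging can be cancelled without loss of profit when prices are non-negative. Liu, Li, and Guo [6] develop this cancellation into a necessary and sufficient condition for exactness, in a model without minimum operating levels. Cancellation alone does not prove the theorem of [2], since the remaining pumping or generation may be below its minimum level.

Two known ingredients can close that gap. The first is the structure of extreme points. Morales [8, Proposition 1 and Corollary 1], completing a result that he attributes to Bakhshi and Ostrowski, shows that an extreme schedule has at most one partly loaded interval between successive visits to the SOC limits. He deduces that its normalized pumping and generation levels are integer combinations of the data. The second ingredient is total unimodularity of the model without mutual exclusivity, noted in [2, Section 4.3.3], together with the Hoffman–Kruskal integrality theorem [10, Chapter 19]. Section 4.2 compares both routes with ours. Related lot-size structure arises in the dynamic programming analysis of Secomandi [11].

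### 2.2. Rounding with a common shift

The rounding technique is classical. Rounding cumulative sums with one random shift is Madow's systematic sampling [7]; see also Doerr [5] on rounding sequences. Bertsimas, Teo, and Vohra [4] use dependent randomized rounding to prove integrality of polyhedra, and we follow their pattern of argument. The same rounding underlies the convex extension of L-convex functions [9].

Rounding has also been applied to storage. Anunrojwong, Kumar, and Kumar [1, Appendix D.2] round the average of two inventory paths in both directions, preserving total profit, to prove concavity of a value function. The final construction in [2] amounts to rounding the SOC to the nearest step, which is our shift $\theta=1/2$ up to ties. What we add is the observation that averaging over all shifts makes the rest of the argument in [2] unnecessary.

## 3. Definitions and assumptions

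This section states the model of [2] and chooses convenient units.

### 3.1. Feasible pumping and generation region

In interval $t=1,\dots,T$, let $p_t$ and $g_t$ be the pumping and generation, and let $u_t$ and $v_t$ be their commitment variables. A schedule is a vector $x=(p,g,u,v)\in\mathbb{R}^{4T}$. Its SOC starts at a given $s_0$ and follows

$$s_t=s_{t-1}+\alpha p_t-\beta g_t. \tag{2}$$

Given operating limits $0\le\underline p\le\overline p$ and $0\le\underline g\le\overline g$ and SOC limits $\underline s$ and $\overline s$, the constraints for each $t$ are:

$$u_t\ge0,\qquad v_t\ge0,\qquad u_t+v_t\le1, \tag{3}$$

$$\underline p\,u_t\le p_t\le\overline p\,u_t,\qquad \underline g\,v_t\le g_t\le\overline g\,v_t, \tag{4}$$

$$s_{t-1}+\alpha p_t\le\overline s,\qquad s_{t-1}-\beta g_t\ge\underline s. \tag{5}$$

They define three nested sets $\mathbb S\subseteq\mathbb S'\subseteq\mathbb S''$:

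- $\mathbb S$ consists of the schedules satisfying (3)–(5) with $u$ and $v$ integer-valued;
- $\mathbb S'$ is obtained by dropping integrality;
- $\mathbb S''$ is obtained by also replacing $\underline p$ and $\underline g$ by zero in (4).

### 3.2. Profit

Let $c_t$ be the electricity price in interval $t$, and let $d\in\mathbb R$ be the unit value of the final SOC. The profit, written $C^\dagger g-D^\dagger p$ in [2], is

$$f(x)=\sum_{t=1}^T c_t(g_t-p_t)+d(s_T-s_0).$$

Eliminating $g_t$ by (2) gives

$$f(x)=d(s_T-s_0)-\frac1\beta\sum_{t=1}^T c_t(s_t-s_{t-1})-\Bigl(1-\frac\alpha\beta\Bigr)\sum_{t=1}^T c_tp_t. \tag{6}$$

Thus profit is an affine function of the SOC, less the cost of the round trip losses on the energy pumped.

### 3.3. Basic assumptions

**Assumption 1.** $\underline s\le s_0\le\overline s$, $\overline p>0$, $\overline g>0$, and $0<\alpha\le\beta$.

**Assumption 2.** $\alpha\overline p=\beta\overline g$. We denote this common step by $\breve s$.

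**Assumption 3.** $\overline s-s_0$ and $s_0-\underline s$ are integer multiples of $\breve s$.

Assumptions 2 and 3 are those of [2]. Assumption 1 is weaker than its counterpart there, which also requires $\alpha<\beta$ and $\alpha\overline p+\beta\overline g<\overline s-\underline s$.

We measure the SOC from its initial value in units of $\breve s$. That is, each SOC level $y$ becomes $(y-s_0)/\breve s$, and $(\alpha,\beta,d)$ becomes $(\alpha/\breve s,\beta/\breve s,d\breve s)$. This changes neither the three sets nor the profit. In these units,

$$\alpha\overline p=\beta\overline g=1,\qquad s_0,\ \underline s,\ \overline s\in\mathbb Z. \tag{7}$$

## 4. Standalone PSH operation

### 4.1. Properties of rounded schedules

Write $y^+=\max\{y,0\}$. Given $x\in\mathbb S''$ with SOC $s$, and a shift $\theta\in[0,1)$, set

$$\hat s_t=\lfloor s_t+\theta\rfloor,\quad t=0,\dots,T.$$

The *rounded schedule* $\hat x$ pumps when $\hat s$ rises and generates when $\hat s$ falls:

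$$\hat u_t=(\hat s_t-\hat s_{t-1})^+,\qquad \hat v_t=(\hat s_{t-1}-\hat s_t)^+,\qquad \hat p_t=\overline p\,\hat u_t,\qquad \hat g_t=\overline g\,\hat v_t.$$

The same shift is used in every interval. As a function of $\theta$, the schedule $\hat x$ is a step function, so the means below are finite weighted averages.

**Lemma 1.** *Suppose that Assumptions 1–3 hold, with units chosen as in (7), and let $x\in\mathbb S''$. Then:*

1. *$\hat x\in\mathbb S$ for every $\theta\in[0,1)$, and its SOC is $\hat s$.*
2. *If $\theta$ is uniform on $[0,1)$, then $\mathbb E\hat s_t=s_t$ and $\mathbb E\hat p_t\le p_t$ for every $t$.*

*Proof.* Since $x\in\mathbb S''$, (7) gives $\alpha p_t,\beta g_t\in[0,1]$. Hence, by (2) and (5),

$$\underline s\le s_t\le\overline s,\qquad s_{t-1}-1\le s_t\le s_{t-1}+1. \tag{8}$$

1. The map $y\mapsto\lfloor y+\theta\rfloor$ is non-decreasing, fixes the integers, and commutes with adding $1$. So $\hat s_0=s_0$, and $\hat s$ also satisfies (8). Therefore $(\hat u_t,\hat v_t)$ is $(0,0)$, $(1,0)$, or $(0,1)$, which gives integrality, (3), and (4). By (7), $\alpha\hat p_t-\beta\hat g_t=\hat u_t-\hat v_t=\hat s_t-\hat s_{t-1}$, so $\hat s$ is the SOC of $\hat x$. The left-hand sides in (5) are then the larger and the smaller of $\hat s_{t-1}$ and $\hat s_t$, so (5) holds.

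2. By (1), $\mathbb E\hat s_t=s_t$. If $s_t\le s_{t-1}$, monotonicity gives $\hat u_t=0$ for every $\theta$. Otherwise it gives $\hat u_t=\hat s_t-\hat s_{t-1}$ for every $\theta$, so $\mathbb E\hat u_t=s_t-s_{t-1}\le\alpha p_t$. In both cases $\mathbb E\hat p_t\le\overline p\,\alpha p_t=p_t$. Q.E.D.

The next statement contains [2, Theorem 1].

**Theorem 1.** *Suppose that Assumptions 1–3 hold, that $c\ge\mathbf 0$, and that $d\in\mathbb R$. Then the relaxed problem*

$$\max_{x\in\mathbb S''}f(x) \tag{9}$$

*has an optimizer that belongs to $\mathbb S$.*

*Proof.* The set $\mathbb S''$ is compact and contains $\mathbf 0$, so (9) has an optimizer $x$. By (6) and Lemma 1,

$$\mathbb Ef(\hat x)-f(x)=\Bigl(1-\frac\alpha\beta\Bigr)\sum_{t=1}^Tc_t\,(p_t-\mathbb E\hat p_t)\ \ge\ 0. \tag{10}$$

Hence $f(\hat x)\ge f(x)$ for some $\theta$. This $\hat x$ lies in $\mathbb S\subseteq\mathbb S''$, so it is the required optimizer. Q.E.D.

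That completes the proof of the main result. The first corollary shows that there is no need to search for a good shift. The second recovers [2, Corollaries 2 and 3].

**Corollary 1.** *Under the hypotheses of Theorem 1, let $x$ be any optimizer of (9). Then $\hat x$ is an optimizer for every $\theta\in[0,1)$. In particular, in the original units, the trajectory*

$$s_0+\breve s\,\bigl\lfloor (s_t-s_0)/\breve s\bigr\rfloor,\quad t=1,\dots,T,$$

*is the SOC of an optimizer that belongs to $\mathbb S$.*

*Proof.* Optimality of $x$ gives $f(\hat x)\le f(x)$ for every $\theta$. The step function $\theta\mapsto\hat x$ is right-continuous on $[0,1)$, so each of its values has positive probability. A strict inequality for any $\theta$ would therefore contradict (10). The displayed trajectory is the case $\theta=0$. Q.E.D.

**Corollary 2.** *Under the hypotheses of Theorem 1, the problem $\max_{x\in\mathbb S'}f(x)$ has an optimizer in $\mathbb S$. This remains true if $s_T$ is fixed at a level that differs from $s_0$ by an integer multiple of $\breve s$, provided that the resulting relaxed problem is feasible.*

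*Proof.* Each problem has an optimizer $x\in\mathbb S'\subseteq\mathbb S''$ by compactness. Lemma 1 and (10) hold at every point of $\mathbb S''$, so some rounding $\hat x\in\mathbb S$ has $f(\hat x)\ge f(x)$. A prescribed final SOC is an integer in the units of (7), so rounding preserves it. Q.E.D.

### 4.2. Discussion

A relaxed schedule can have two physical defects: it may pump and generate together, and it may run below a minimum level. Rounding the SOC removes both at once, because a trajectory with steps $0,\pm1$ is produced by idling or by one mode at full capacity. The absence of simultaneous operation, from which [2] starts, now comes out as a consequence. If $c>\mathbf 0$ and $\alpha<\beta$, equality in (10) forces $\alpha p_t=(s_t-s_{t-1})^+$, and hence $p_tg_t=0$, at every optimizer of (9).

The shortest alternatives that we know treat the two defects separately. We assemble them here from the ingredients in Section 2.1, for comparison only.

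- **Extreme points.** Cancel simultaneous operation, fix the modes, and pass to an optimal vertex. Cut the horizon where an SOC limit is reached. One perturbation excludes two partly loaded intervals in a segment, and another excludes any in the final stretch. Divisibility then excludes a single partly loaded interval. This avoids multipliers, but retains the epochs of [2] and the special treatment of the last one.
- **Total unimodularity.** Pass to a further relaxation with no mutual exclusivity and with (5) weakened to $\underline s\le s_t\le\overline s$. Verify that its scaled matrix is totally unimodular, invoke the Hoffman–Kruskal theorem to obtain an integral optimal vertex, and cancel simultaneous operation to return to $\mathbb S$. This is brief to state because the integrality step is delegated to general theorems on matrices and polyhedra.

The proof in Section 4.1 needs no auxiliary polyhedron, cancellation step, perturbation, or induction. Its only tools are (1) and the elementary properties of the floor function. It also applies directly to any relaxed optimizer, whether or not that optimizer is a vertex.

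## 5. Numerical examples

The examples can be checked by hand. Throughout, $\alpha=1/2$, $\beta=1$, $\underline p=\overline p=2$, $\underline g=\overline g=1$, and $s_0=0$, so that $\breve s=1$.

### 5.1. Rounding a relaxed optimizer

Let $T=4$, $\underline s=0$, $\overline s=1$, $c=(1,1,3,3)$, and $d=0$. The best schedules in $\mathbb S$ pump once at the low price and generate once at the high price, for a profit of $1$. The relaxed schedule with

$$p=(0.8,\,1.2,\,0,\,0),\qquad g=(0,\,0,\,0.3,\,0.7),\qquad u=p/2,\qquad v=g$$

also earns $1$, and has SOC $(0.4,\,1,\,0.7,\,0)$. Table 1 lists its roundings, all of which are optimal, as Corollary 1 requires.

**Table 1.** Rounded schedules for the four interval example.

| Shift $\theta$ | $(\hat s_1,\dots,\hat s_4)$ | Pumping interval | Generating interval | Profit |
|---|---|---|---|---|
| $[0,\,0.3)$ | $(0,1,0,0)$ | 2 | 3 | 1 |
| $[0.3,\,0.6)$ | $(0,1,1,0)$ | 2 | 4 | 1 |
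| $[0.6,\,1)$ | $(1,1,1,0)$ | 1 | 4 | 1 |

### 5.2. Role of the hypotheses

Assumption 3 cannot simply be deleted. Take $T=1$, $\underline s=0$, $\overline s=1/2$, $c_1=1$, and $d=3$. Then $\mathbb S=\{\mathbf 0\}$, while the relaxed schedule $p_1=1$, $u_1=1/2$, $g_1=v_1=0$ earns $1/2$.

Nor can the sign condition on prices be deleted, as the fractional point in [2, Section 4.1] shows. Take $T=2$, $\underline s=-1$, $\overline s=1$, $c=(-1,-3)$, and $d=0$. A schedule in $\mathbb S$ can pump at most once, and so earns at most $6$. The relaxed schedule $p=(1,2)$, $g=(1/2,0)$, $u=p/2$, $v=g$ earns $6.5$.

## 6. Conclusion and future work

With non-negative prices, equal pumping and generating steps, and SOC limits aligned with those steps, the theorem of Baldick, Chen, and Huang follows from rounding the SOC with a common shift. The rounding preserves feasibility and the mean SOC, and does not increase the mean pumping.

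Ramp limits and minimum up- and down-times are outside the model, and this rounding need not preserve them. It would be useful to know which such constraints admit a similar argument.

## Endnotes

1. Statement numbers and descriptions of the original proof refer to the preprint [2]. The work was later published as [3], whose text we have not compared with the preprint.
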